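# Back to the Information Exponent: The Limits of Data Reuse in Full-Batch Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing samples can let gradient methods learn a Gaussian single-index model at a rate set by its generative exponent $p_*$ rather than its information exponent $p$. Full-batch training reuses every sample at every step, yet the general guarantees for full-batch gradient flow depend on $p$. We prove that this dependence is real. Suppose that $p\ge4$ and that the squared label has information exponent at least $3$. For every $p\geq 4$, this holds for some polynomial link with $p_*\le2$. Then, with $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$ samples, full-batch training of a polynomial network on the squared loss fails at weak recovery, for every optimizer and learning rate schedule, as long as width times number of steps is at most $d^c$. Both the exponent $p-1$ and the condition on the squared label are sharp for the class of algorithms we consider. The lower bound extends to spherical gradient flow, and for nearly linear activations it holds for all time. Finally, for arbitrary losses and architectures, we show that any method using $Q$ products with the data matrix needs $\tilde\Omega(d^{p_*-1}/Q^{p_*-2})$ samples. All results are unconditional and concern exact gradients.

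## 1 Introduction

Gaussian single-index models are a standard setting for studying how neural networks learn features. Online SGD learns such a model from about $d^{p-1}$ samples, where $p\geq 2$ is the information exponent of the target [BGJ21]. Algorithms that transform the labels are governed instead by the generative exponent $p_*\le p$, which is at most $2$ for every polynomial link [DPLB24].

Gradient methods can transform the labels implicitly by visiting a sample more than once [DTA+24, LOSW24, ADK+24]. Dandi et al. [DTA+24] expected their conclusions to extend to gradient flow on the empirical loss. However, the general upper bounds for that flow depend on $p$ [BBSS22, MWSE23]. Tsiolis, Mousavi-Hosseini and Erdogdu [TME25] drew attention to this tension and proposed the learning rate as the missing ingredient. They proved that it induces a phase transition in a family of online algorithms. The full-batch case that motivated them remained open.

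Existing lower bounds do not reach that case. Correlational query bounds assume adversarial noise, and data reuse is known to evade them. Lower bounds for online SGD need fresh samples. Bounds based on state evolution typically need $n=\Theta(d)$ and a bounded number of steps.

### 1.1 Our Contributions

We address the following question.

> *Does full-batch training escape the information exponent, at any learning rate?*

- In Section 3 we show that, for $p\geq 4$ and polynomial networks, the answer is decided by the information exponent $p_2$ of $y^2$. If $p_2\ge3$, no method using $d^c$ full-batch queries of squared-loss type succeeds when $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$. If $p_2\le2$, some such method succeeds throughout this range.
- In the same section we prove a sample–query tradeoff governed by $p_*$. It holds for arbitrary losses, activations and batches.
- In Section 4 we treat spherical gradient descent at every constant learning rate, and its gradient flow limit. We exhibit a flow that fails for all time when $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$ and succeeds when $n\ge d^{p-1+\varepsilon}$.

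To our knowledge, these are the first lower bounds at the scale $d^{p-1}$ for exact gradients on reused data. They identify the sample size as the obstruction. A sample moves its own preactivation by only about $\sqrt{d/n}$, whatever the learning rate.

Section 2 gives the setup, Section 5 sketches the argument, and Section 6 lists what remains open. The appendices contain full proofs.

**Notation.** We write $\delta=\sqrt{d/n}$. The projections onto a subspace $V$ and its complement are $\Pi_V$ and $\Pi_V^\perp$, and $\mathrm{He}_l$ is the $l$-th Hermite polynomial. Throughout, $d$ is large and $n$ is at most polynomial in $d$. We fix an arbitrary $K>0$, and *with high probability* means with probability $1-O(d^{-K})$. Constants may depend on $K$ and on the other fixed parameters.

### 1.2 Related Work

**Data Reuse.** The mechanism we quantify, a label-dependent memory term in the preactivations, is due to [DTA+24]. Full-batch dynamics with $n=\Theta(d)$ are further analyzed in [MW26], and with large $n/d$ in [Han25]. For the quadratic link, [KJW+26] prove that spherical gradient flow needs order $d\log d$ samples, and that truncation removes the logarithm. [LEGL26] study how repeating a smaller dataset can speed up training. [WDL26] beat $d^{p-1}$ by averaging a long Langevin trajectory.

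**Lower Bounds for First-Order Methods.** [BGJ21, BS26] prove information exponent lower bounds for one-pass SGD. [CMW20] characterize general first-order methods with $n=\Theta(d)$ and boundedly many steps. Our query model follows the matrix–vector model of [SER18]. In tensor PCA, where the noise is additive and there are no labels to memorize, related results concern gradient flow [BGJ20], polynomially many power iterations [WZ24], and adaptive tensor contractions [OOT].

**Techniques.** We use Gaussian conditioning [Bol14, BM11], in a two-sided form close to [Lu21]. Guessing the answers to queries, in Appendix C, is the description-length argument of [DFH+15]. Interpolating the iterates of a near-identity map, in Appendix D, comes from averaging theory [GV18].

## 2 Problem Setup

Let $\theta$ be uniform on $\mathbb S^{d-1}$. Given $\theta$, we draw $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim\mathcal N(0,I_d)$, where $y_i$ depends on $x_i$ only through $z_i=\langle\theta,x_i\rangle$. The law of $(y,z)$ does not depend on $d$, and $y$ is nonconstant and sub-Weibull. The main example is $y=\sigma_*(z)$ plus independent centered noise. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i$. A unit vector $w$ achieves *weak recovery* if $|\langle\theta,w\rangle|\ge1/\mathrm{polylog}\,d$.

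**Definition 2.1 (Exponents [BGJ21, DPLB24]).** Let
$$p_j=\inf\{l\ge1:\mathbb E[y^j\mathrm{He}_l(z)]\ne0\},\qquad p_*=\inf\{l\ge1:\mathbb E[\mathrm{He}_l(z)\mid y]\not\equiv0\}.$$
The information exponent is $p=p_1$, and the generative exponent is $p_*$.

Backpropagation touches the inputs only through products with $X$ and $X^\top$. This suggests the following model.

**Definition 2.2 (Query methods).** A *$Q$-query method* sees all labels and has private randomness and unlimited computation. It makes at most $Q$ adaptive queries. Each is either *forward*, $v\mapsto Xv$, or *backward*, $u\mapsto X^\top u$. Its *span* $V\subset\mathbb R^d$ is generated by its forward queries and backward answers. Any output vector counts as a forward query.

The method is *affine of degree $r$* if every backward query has the form
$$u_i=A(h_i)+y_iB(h_i),\qquad i\in[n].$$
Here $h_i$ lists the $i$-th entries of the forward answers so far. The polynomials $A,B$ have degree at most $r$, and their coefficients may depend arbitrarily on everything the method has seen.

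Full-batch gradients of the squared or correlation loss of a polynomial network are affine queries.

## 3 Sample Complexity of a Generic Full-Batch Algorithm

**Assumption 3.1.** We have $p_2\ge3$. Moreover, either $p\ge4$, or $p=3$ and $p_3\ge2$. (If $p=\infty$, read $p$ as any fixed integer at least $4$.)

**Theorem 3.2.** *Suppose Assumption 3.1 holds, and fix $r$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, if $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$ and $Q\le d^c$, every affine $Q$-query method of degree $r$ satisfies, with high probability,*
$$\|\Pi_V\theta\|\le(Q\log d)^C\big(d^{-1/2}+\sqrt{d/n}\big)\le d^{-\varepsilon/4}.$$

The assumption allows an arbitrarily large gap between $p$ and $p_*$.

**Lemma 3.3.** *For every $p\ge4$, some polynomial link with information exponent $p$ satisfies Assumption 3.1.*

SGD that immediately reuses each sample learns these links from $\tilde O(d)$ samples [LOSW24]. Full-batch training fails on them even with $d^{p-1-\varepsilon}$ samples. The lower limit on $n$ excludes the regime $n=\Theta(d)$, where full-batch reuse does help [DTA+24].

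The exponent $p-1$ is sharp by Theorem 4.2(c) below. For $p\geq 4$, the condition on $p_2$ is also necessary.

**Proposition 3.4.** *Suppose $p\ge4$, $p_2\le2$ and $n\ge d^{1+\varepsilon}$. Some affine method of degree $2$ with $\mathrm{polylog}\,d$ queries outputs a unit vector $w$ with $|\langle\theta,w\rangle|=1-o(1)$, with probability $1-o(1)$.*

Changing the loss or using small batches takes a method outside the affine class. The generative exponent is then the barrier, under a mild regularity condition.

**Assumption 3.5.** For some $C$ and all $t\in\mathbb R$, the laws of $(y,z)$ and $(y,z+t)$ are within $C|t|^{1/C}$ in total variation.

This holds for Gaussian label noise and any link with polynomially bounded derivative. It also holds for noiseless step functions with finitely many steps.

**Theorem 3.6.** *Suppose Assumption 3.5 holds and $3\le p_*<\infty$. If*
$$n\le\frac{d^{p_*-1}}{Q^{p_*-2}(\log d)^{3(p_*-1)}},$$
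*then every $Q$-query method satisfies $\|\Pi_V\theta\|^2\le Q(\log d)^3/d$ with high probability.*

**Remark 3.7 (Tightness at the endpoints).** With $n=\tilde O(d)$ samples, the theorem requires $\tilde\Omega(d)$ queries, and $d$ queries read all of $X$. With $n=d^{p_*-1+\varepsilon}$ samples, $O(1)$ queries suffice: apply Theorem 4.2(c) with $\gamma=1/\delta$ to the labels $\operatorname{sign}\mathbb E[\mathrm{He}_{p_*}(z)\mid y]$.

## 4 Examples

### 4.1 Deep Polynomial Networks

Let $f(x)=g(Wx;\vartheta)$ with $W\in\mathbb R^{N\times d}$, where $g(\cdot\,;\vartheta)$ is a polynomial of bounded degree. This covers networks of any fixed depth with polynomial activations. The gradient of the empirical squared loss in row $j$ of $W$ is proportional to $X^\top u$, where
$$u_i=(y_i-f(x_i))\,\partial_jg(Wx_i;\vartheta).$$
The gradient in $\vartheta$ depends only on the labels and $XW^\top$. One step therefore costs $2N$ queries of an affine method.

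**Corollary 4.1.** *Suppose Assumption 3.1 holds and $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$. Initialize independently of $\theta$ and the data. Train for $T$ steps by any rule that uses past parameters and full-batch gradients of the squared loss. There is $c>0$ such that, if $NT\le d^c$, the test error is at least $(1-d^{-c})\operatorname{Var}(y)$ with high probability.*

Indeed, $f$ is a function of $\Pi_Vx$, and Hermite expansion gives $\operatorname{Var}(\mathbb E[y\mid\Pi_Vx])\le\|\Pi_V\theta\|^{2p}\operatorname{Var}(y)$. The corollary covers layer-wise learning rates, momentum, Adam, and full-batch versions of both two-step updates in [TME25]. Training the upper layers to optimality between steps costs no queries.

### 4.2 Gradient Descent and Gradient Flow

Let $\psi(y,h)=A(h)+yB(h)$, where $A,B$ are univariate polynomials with bounded degree and bounded coefficients, which may depend on $d$. From a uniform $w_0\in\mathbb S^{d-1}$, run
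$$w_{k+1}=\frac{w_k+\gamma F(w_k)}{\|w_k+\gamma F(w_k)\|},\qquad F(w)=(I-ww^\top)\frac1n\sum_{i=1}^n\psi(y_i,\langle w,x_i\rangle)x_i.\tag{1}$$
The choice $\psi=(y-\sigma)\sigma'$ trains one neuron on the squared loss. The choice $\psi=y\sigma'$ gives the correlation loss. Sampling noise gives $F$ a size of about $\delta$, so the natural unit of time is $1/\delta$.

**Theorem 4.2.** *Suppose Assumption 3.1 holds and fix $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold.*

*(a) Let $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$. For every $\gamma>0$, with high probability, $|\langle\theta,w_k\rangle|\le d^{-c}$ for all $k\le d^c\max\{1,1/(\gamma\delta)\}$.*

*(b) Suppose in addition that $\gamma\delta\le c$ and $\psi=y-a+\kappa\psi_1$, where $a$ is a constant, $|\kappa|\le1/\log d$, and $\psi_1$ has the form above. Then the bound in (a) holds for all $k\ge0$.*

*(c) Let $n\ge d^{p-1+\varepsilon}$, $\gamma\delta\le1$, and $\psi=yB(h)$ with $\deg B=p-1$. Suppose*
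$$\lambda:=\mathbb E[y\mathrm{He}_p(z)]\,\mathbb E[B(z)\mathrm{He}_{p-1}(z)]/(p-1)!\ge1/\mathrm{polylog}\,d.$$
*Given $\langle\theta,w_0\rangle>0$, with probability $1-o(1)$, weak recovery occurs within $O(1/(\gamma\delta))$ steps.*

*All three statements hold for the flow $\dot w=F(w)$, with time horizons $d^c/\delta$, $\infty$ and $O(1/\delta)$ respectively.*

After rescaling time, part (b) covers both losses for the neuron $\sigma(\kappa\langle w,x\rangle)$, where $\sigma$ is any polynomial with $\sigma'(0)\ne0$. Parts (b) and (c) both apply to $\psi=y(1\pm\mathrm{He}_{p-1}(h)/\log d)$, with the sign chosen so that $\lambda>0$. For this flow the threshold exponent is exactly $p-1$.

Under the correlation loss with a fixed second layer, the neurons of a two-layer network evolve separately. A union bound therefore extends (a) and (b) to any polynomial width.

## 5 Proof Sketch

Let $m$ be the alignment of the current span with $\theta$. Orthonormalize the queries, which removes the learning rates from the problem. Gaussian conditioning then writes the preactivations of sample $i$ as
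$$h_i=\tilde h_i+\delta\,\Phi(y_i,h_i).$$
The vectors $\tilde h_i$ behave like fresh Gaussian data, and the memory term $\Phi$ is affine in $y_i$.

Iterating this identity, the power $y^j$ first enters a query at order $\delta^{j-1}$. Its correlation with the unexplored part of $\theta$ is $O(m^{p_j-1})$. The normalized answer also contains noise of norm $\delta$. Up to powers of $Q\log d$, we obtain
$$m_{\rm new}\lesssim d^{-1/2}+\underbrace{\delta^{-1}m^{p-1}}_{y}+\underbrace{m^{p_2-1}}_{y^2}+\underbrace{\delta\,m^{p_3-1}}_{y^3}+\delta^2.\tag{2}$$
For $p\geq 4$ and $p_2\geq 3$, this recursion cannot leave the scale $d^{-1/2}+\delta$ unless $n\gtrsim d^{p-1}$. The main technical point is that the factor lost in (2) is polynomial in $Q$ and does not compound from step to step.

For small learning rates and for the flow, we show that a long trajectory lies very close to the span of a method that makes few queries.

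## 6 Conclusion

When $n\ge d^{1+\varepsilon}$ and $p\geq 4$, full-batch reuse on the squared loss supplies one useful label transformation, the square. If the square does not lower the exponent to at most $2$, the threshold is $d^{p-1}$, as for online SGD.

Several questions remain. The exponent $c$ is small and not optimized, although some limit on $Q$ is necessary. Theorem 3.2 needs polynomial activations, and we prove no converse for $p=3$. We do not cover very long runs of general networks, or all-time failure for strongly nonlinear activations. The exact tradeoff between the endpoints of Theorem 3.6 is also open.

## A Technical Background

Put $\Lambda=Q\log d$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le\Lambda^Cb$. The exponent $C$ never depends on $c$ or on the round. Since $Q\le d^c$, choosing $c$ last makes each such factor smaller than any prescribed power of $d$. For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients. We write $\hat{\mathbb E}$ for the average over $i\in[n]$.

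### A.1 Concentration

We use three standard facts, each for $s\ge1$.

- **(F1)** [KC22, Theorem 3.1] Let $Z_i$ be i.i.d. and centered, with $\|Z_i\|_{L^q}\le q^a$ for all $q\ge2$, where $a\ge1$. Then $|\hat{\mathbb E}Z|\le C_a(\sqrt{s/n}+s^a/n)$ with probability $1-2e^{-s}$.
- **(F2)** If $Z\in\mathbb R^Q$ satisfies $\mathbb Ee^{\langle v,Z\rangle}\le e^{B^2\|v\|^2/2}$ for all $v$, then $\|Z\|^2\le CB^2(Q+s)$ with probability $1-e^{-s}$.
- **(F3)** [Tro12] Let $Z_i$ be independent, centered, symmetric $D\times D$ matrices with $\|Z_i\|\le B$ and $\|\sum\mathbb EZ_i^2\|\le v$. Then $\|\sum Z_i\|\le C(\sqrt{vs}+Bs)$ with probability $1-2De^{-s}$. We apply this to sub-Weibull summands after truncation.

### A.2 Hermite Polynomials

**Lemma A.1.** *Let $(\tilde h,\zeta)$ be a standard Gaussian vector, and let $z=\langle\alpha,\tilde h\rangle+\sqrt{1-m^2}\,\zeta$ with $\|\alpha\|=m$. Generate $y$ from $z$. For polynomials $P$ of bounded degree and $1\le j\le3$,*
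$$|\mathbb E[y^jP(\tilde h)\zeta]|\le Cm^{p_j-1}|P|,\qquad|\operatorname{Cov}(y^j,P(\tilde h))|\le Cm|P|.$$

*Proof.* Let $\partial=\langle\alpha,\nabla_{\tilde h}\rangle+\sqrt{1-m^2}\,\partial_\zeta$. For a polynomial $H(\tilde h,\zeta)$, Gaussian integration by parts gives $\mathbb E[H\mid z]=\sum_l\mathbb E[\partial^lH]\,\mathrm{He}_l(z)/l!$. We have
$$\mathbb E[\partial^l(P\zeta)]=l\sqrt{1-m^2}\;\mathbb E[\langle\alpha,\nabla\rangle^{l-1}P].$$
This vanishes for $l=0$ and is otherwise $O(m^{l-1}|P|)$. Similarly, $\mathbb E[\partial^lP]=O(m^l|P|)$. Multiply by $y^j$, take expectations, and use the definition of $p_j$. ∎

## B Proof of Main Result

### B.1 Gaussian Conditioning

Assume $Q\le d/2$. We put the method in a normal form with $Q$ rounds. Let $V_t=\operatorname{span}(v_1,\dots,v_t)$ and $U_t=\operatorname{span}(u_1,\dots,u_t)$. Round $t$ is of one of two types.

- In a *forward round*, the method chooses a unit $v_t\perp V_{t-1}$, and we set $u_t=0$.
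- In a *backward round*, it chooses a unit $u_t\perp U_{t-1}$ and receives $X^\top u_t$. Then $v_t$ is the normalization of $\Pi^\perp_{V_{t-1}}X^\top u_t$.

In both cases it then receives $h_t=Xv_t$.

To reach this form, orthonormalize the queries, skip those whose answers are already known, and pad with forward rounds. Then $V\subset V_Q$. Call $\Psi=A+yB$ *affine* if $A,B$ have degree at most $r$. Affine polynomials form a linear space. So for an affine method, $u_t$ still consists of the values of an affine polynomial in $(y,h_1,\dots,h_{t-1})$.

Define
$$m_t=\|\Pi_{V_t}\theta\|,\qquad f_t=\frac{\Pi^\perp_{V_t}\theta}{\sqrt{1-m_t^2}},\qquad E_t=V_t+\mathbb R\theta.$$

**Lemma B.1.** *Almost surely there are orthonormal $e_0=\theta,e_1,\dots,e_Q$ with $E_t=\operatorname{span}(e_0,\dots,e_t)$. On an enlarged probability space there are $\xi_0=X\theta,\xi_1,\dots,\xi_Q\in\mathbb R^n$ such that, with $\tilde X=\sum_t\xi_te_t^\top$:*

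1. *Given the method's view after round $t$, the vector $f_t$ is uniform on the unit sphere of $V_t^\perp$.*
2. *In a backward round, $g_t=\Pi^\perp_{E_{t-1}}X^\top u_t$ is standard Gaussian on $E_{t-1}^\perp$ given the past.*
3. *For $t\geq1$, $\xi_t\sim\mathcal N(0,I_n)$ given the past, $u_t$, $X^\top u_t$ and $v_t$.*
4. *$(X-\tilde X)E_t\subset U_t$.*

*Here the past includes $\theta$, the labels, $\xi_0$, the method's randomness and all earlier rounds.*

*Proof.* We claim that, given the view, the law of $(X,\theta)$ is invariant under $(X,\theta)\mapsto(XO^\top,O\theta)$ for every orthogonal $O$ fixing $V_t$ pointwise. This holds for $t=0$. A backward answer is equivariant under this action, so conditioning on it preserves invariance under its stabilizer. The answer $Xv_t$ is unchanged by every $O$ fixing $v_t$. The claim and item 1 follow by induction.

Now condition on $\theta$, $\xi_0$ and the labels. The restriction of $X$ to $\theta^\perp$ is a standard Gaussian matrix. In round $t$, reveal $u_t^\top X$ and then $Xe_t$. These determine the method's answers. Orthogonal components of a standard Gaussian matrix are independent. Hence, by induction, the unrevealed block $\Pi^\perp_{U_t}X\Pi^\perp_{E_t}$ is conditionally standard Gaussian, which gives item 2.

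Items 1 and 2 show that $v_t\notin E_{t-1}$ almost surely, so $e_t$ is well defined. Set
$$\xi_t=\Pi^\perp_{U_t}Xe_t+\Pi_{U_t}\xi_t',$$
where $\xi'_t$ is a fresh standard Gaussian vector. This gives items 3 and 4. ∎

In particular, the rows $(y_i,\xi_{0,i},\dots,\xi_{Q,i})$ are i.i.d., and $\xi_1,\dots,\xi_Q$ are independent of the labels and $\xi_0$.

### B.2 One-Step Alignment

Let $b_t=\langle u_t,Xf_{t-1}\rangle$. By item 4, also $b_t=\langle u_t,\tilde Xf_{t-1}\rangle$. In a backward round,
$$\Pi^\perp_{V_{t-1}}X^\top u_t=b_tf_{t-1}+g_t,\qquad\langle\theta,v_t\rangle^2=\frac{(1-m_{t-1}^2)\,b_t^2}{b_t^2+\|g_t\|^2}.\tag{3}$$
With high probability $d/4\le\|g_t\|^2\le2d$ in all backward rounds. Using item 1 for the forward rounds, we get with high probability, for every $t$,
$$d\,m_t^2\le CQ\log d+4\sum_{s\le t}b_s^2.\tag{4}$$
On the same event, (3) shows that $m_t\le1/2$ implies $|b_s|\le\sqrt d$ for all $s\le t$.

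### B.3 The Memory Expansion

For the rest of this appendix the method is affine and $n\ge d^{1+\varepsilon}$. Put $\tilde h_s=\tilde Xv_s$. By Lemma B.1, (F1) and a union bound, we may also assume the following.

- All $|y_i|$ and $|\xi_{t,i}|$ are $O_\prec(1)$.
- $|\langle u_l,\xi_s\rangle|\prec1$ for $1\le l\le s\le Q$.
- Every monomial of degree at most $3r+4$ in $(y,\xi_0,\dots,\xi_Q)$ has empirical mean within $O_\prec(n^{-1/2})$ of its expectation.

By linearity, every polynomial $P$ of that degree satisfies
$$\hat{\mathbb E}P-\mathbb EP\prec|P|\,n^{-1/2},\tag{5}$$
even if its coefficients depend on the data. Here $\mathbb E$ integrates over a fresh row with the coefficients held fixed.

The entries of $\tilde h_1,\dots,\tilde h_t$ and $\zeta=\tilde Xf_t$ are orthonormal linear forms in the row $(\xi_0,\dots,\xi_Q)$. Under $\mathbb E$, they satisfy the hypotheses of Lemma A.1 with $m=m_t$.

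**Lemma B.2.** *On this event, the following hold whenever $m_t\le d^{-\varepsilon/4}$. Write $h=(h_1,\dots,h_t)$ and $\tilde h=(\tilde h_1,\dots,\tilde h_t)$.*

1. *$|h_{s,i}|\prec1$ for all $s\le t$ and $i\in[n]$.*
2. *Every affine $\Psi$ with $\hat{\mathbb E}\,\Psi(y,h)^2\le1$ has $|\Psi|\prec1$.*
3. *Every affine $\Psi$ with $|\Psi|\prec1$ satisfies, on each sample,*
$$\Psi(y,h)=\sum_{j=0}^2\delta^j\Psi^{(j)}(y,\tilde h)+O_\prec(\delta^3).$$
*Here $|\Psi^{(j)}|\prec1$, and $\Psi^{(j)}$ has degree at most $j+1$ in $y$ and at most $3r$ in $\tilde h$.*

*Proof.* Let $\mathbb E_0$ denote expectation with $y$ independent of a standard Gaussian argument. Since $\operatorname{Var}(y)>0$, the quantity $\mathbb E_0(A+yB)^2$ is at least a constant times $\mathbb E_0A^2+\mathbb E_0B^2$. Expanding $A$ and $B$ in Hermite polynomials, we find a constant $C_1$ such that
$$\mathbb E_0\Psi^2\ge2\Lambda^{-2C_1}|\Psi|^2\tag{6}$$
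for every affine $\Psi$ in at most $Q$ Gaussian variables.

We prove item 2, with the fixed bound $\Lambda^{C_1}$, by induction on $t$. Assume it for all earlier rounds, which is vacuous for $t=0$. Then for $l\le t$,
$$u_l=n^{-1/2}\Psi_l(y,h_1,\dots,h_{l-1}),\qquad|\Psi_l|\le\Lambda^{C_1}.$$

Fix $l\le s\le t$. Since $v_s\perp V_{l-1}$, equation (3) gives $|\langle u_l,Xv_s\rangle|\le\sqrt{3d}$. Also $v_s\in\operatorname{span}(f_{l-1},e_l,\dots,e_s)$, so
$$|\langle u_l,\tilde Xv_s\rangle|\le|b_l|+\sum_{k=l}^s|\langle u_l,\xi_k\rangle|\le2\sqrt d.$$
By Lemma B.1, $h_s-\tilde h_s\in U_s$. Its coefficient on each $u_l$ is therefore at most $4\sqrt d$ in absolute value. Hence, on each sample,
$$h_s=\tilde h_s+\delta\,\Phi_s(y,h_1,\dots,h_{s-1}),\tag{7}$$
where $\Phi_s$ is affine and $|\Phi_s|\le4Q\Lambda^{C_1}$.

We have $|\tilde h_{s,i}|\prec1$. If $|h_{s',i}-\tilde h_{s',i}|\le1$ for all $s'<s$, then (7) gives $|h_{s,i}-\tilde h_{s,i}|\prec\delta$, which is again at most $1$. This bound thus holds for all $s\le t$ with one exponent, and item 1 follows.

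Now replace $h$ by $\tilde h$, apply (5), and apply the covariance bound of Lemma A.1. For every affine $\Psi$, this gives
$$\hat{\mathbb E}\,\Psi(y,h)^2=\mathbb E_0\Psi^2+O_\prec\big((\delta+n^{-1/2}+m_t)|\Psi|^2\big)\ge\Lambda^{-2C_1}|\Psi|^2,$$
by (6) and the choice of $c$. This closes the induction.

For item 3, substitute (7) into itself twice and expand in $\delta$. With $D$ the derivative in $h$,
$$\Psi^{(0)}=\Psi,\qquad\Psi^{(1)}=D\Psi[\Phi],\qquad\Psi^{(2)}=D\Psi\big[D\Phi[\Phi]\big]+\tfrac12D^2\Psi[\Phi,\Phi].$$
Each factor is affine in $y$, which gives the degree bounds. All coefficients and arguments are $O_\prec(1)$, so the remainder is $O_\prec(\delta^3)$. ∎

### B.4 Proof of Theorem 3.2

Suppose $m_t\le d^{-\varepsilon/4}$. We have
$$b_{t+1}/\sqrt d=\delta^{-1}\hat{\mathbb E}[\Psi_{t+1}(y,h)\,\zeta].$$
Apply Lemma B.2, then (5), then Lemma A.1. The terms without $y$ have mean zero, so
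$$b_{t+1}/\sqrt d\prec\delta^{-1}m_t^{p-1}+m_t^{p_2-1}+\delta m_t^{p_3-1}+\delta^2+d^{-1/2}.$$
The sequence $m_t$ is nondecreasing, so the same bound holds for all earlier $b_s$. By (4), for a constant $C_2$,
$$m_{t+1}\le\Lambda^{C_2}\big(\delta^{-1}m_t^{p-1}+m_t^{p_2-1}+\delta m_t^{p_3-1}+\delta^2+d^{-1/2}\big).\tag{8}$$

Let $\nu=d^{-1/2}+\delta$ if $p\ge4$, and let $\nu=d^{-1/2}+\delta^2$ if $p=3$. In both cases
$$\nu^{p-2}/\delta\le C\big(\sqrt{n/d^{p-1}}+\delta\big)\le Cd^{-\varepsilon/2}.$$
Put $\bar m=4\Lambda^{C_2}\nu$. For small $c$,
$$\bar m\le d^{-\varepsilon/4},\qquad\bar m^{p-2}\le d^{-\varepsilon/4}\delta.\tag{9}$$

If $m_t\le\bar m$, then (9) and Assumption 3.1 bound the bracket in (8) by $3d^{-\varepsilon/4}\bar m+2\nu$. Hence $m_{t+1}\le\bar m$. Since $m_0=0$, we conclude that $m_Q\le\bar m$. ∎

## C Arbitrary Losses: Proof of Theorem 3.6

Put $k=p_*$ and $\rho^2=Q(\log d)^3/d$. We may assume $\rho\le1$. The hypothesis reads $n\rho^{2(k-1)}\le Q$. In this appendix $z$ also denotes the vector $X\theta$.

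### C.1 Reduction to a Game

The space $V_t$ is a hyperplane in $E_t$ that does not contain $\theta$. So there is a unique $a_t$ with $e_t+a_t\theta\in V_t$. Define
$$A_t=\sum_{s\le t}a_s^2,\qquad o_t=a_tz+\xi_t,\qquad\hat z_t=\frac{\sum_{s\le t}a_so_s}{1+A_t}.$$
Then $f_t=(\theta-\sum_{s\le t}a_se_s)/\sqrt{1+A_t}$. It follows that
$$m_t^2=\frac{A_t}{1+A_t},\qquad b_t=\sqrt{1+A_{t-1}}\;Z_t,\qquad Z_t:=\langle u_t,z-\hat z_{t-1}\rangle.\tag{10}$$

Consider a player who knows $\theta$ and the labels. In round $t$ the player chooses $u_t$, observes $\beta_t=\langle u_t,z\rangle$, chooses $a_t$, and observes $o_t$. This player can simulate the method, as follows.

- The coordinates of $X^\top u_t$ in $E_{t-1}$ are $\beta_t$ and $\langle u_t,o_s\rangle-a_s\beta_t$ for $1\le s<t$. The remaining part $g_t$ is generated privately.
- The part of $Xv_t$ in $U_t$ is known from the backward answers. The rest is $\Pi_{U_t}^\perp\tilde Xv_t$, a known linear function of $o_1,\dots,o_t$.

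If $A_t$ is about to exceed $\rho^2$, shrink $a_t$ so that $A_t=\rho^2$ and stop. Otherwise add a last round with $u=0$ that brings the total to $\rho^2$. Extend the strategy arbitrarily to observations on which it is undefined, subject to these rules.

**Lemma C.1.** *In this game, $\sum_tZ_t^2\le CQ(\log d)^2$ with high probability.*

The theorem follows. If $A_t$ first exceeded $\rho^2$ in round $t$, then $m_t^2\ge\rho^2/2$. But (4), (10) and the lemma give $m_t^2\le CQ(\log d)^2/d=o(\rho^2)$. Hence $m_Q^2\le A_Q\le\rho^2$.

### C.2 Proof of Lemma C.1

**Smoothing.** Let $\sigma_0=d^{-C}$ with $C$ large, and let $g$ be a fresh standard Gaussian vector in $\mathbb R^n$. By Assumption 3.5, replacing $z$ by $z+\sigma_0g$ costs $O(d^{-K})$ in total variation. Removing $\sigma_0g$ from the $o_t$ then costs at most $\rho\sigma_0\sqrt n$, by Pinsker's inequality. Removing it from the definition of $Z_t$ changes the vector $(Z_t)$ by at most $\sigma_0\|g\|$.

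The nonzero $u_t$ are orthonormal, and $g$ now enters only through the $\beta_t$. We may therefore assume that each $\beta_t$ is observed with fresh $\mathcal N(0,\sigma_0^2)$ noise.

**Guessing the answers.** Let $\mathbb P'$ be the law of the game in which the $\beta_t$ are instead independent and uniform on $[-dn,dn]$. On the event that all $|\beta_t|\le dn$, the law of the smoothed game has density at most $(dn/\sigma_0)^{Q+1}\le d^{CQ}$ with respect to $\mathbb P'$.

Under either law, the process
$$\exp\Big(\mathrm i\Big\langle v,\sum_{s\le t}a_s\xi_s\Big\rangle+A_t\|v\|^2/2\Big)$$
is a bounded martingale given $(y,z)$. Hence the final sum $\sum_ta_t\xi_t$ is $\mathcal N(0,\rho^2I_n)$ and independent of $(y,z)$. With $q=\rho/\sqrt{1+\rho^2}$, the final value of $\hat z_t$ is thus
$$\hat z=qR,\qquad R=qz+\sqrt{1-q^2}\,\xi,$$
where $\xi$ is standard Gaussian and independent of $(y,z)$.

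Take $B=C\sqrt{\log d}$. In the smoothed game, with high probability, $\|z\|_\infty,\|\hat z\|_\infty\le B$ and all $|\beta_t|\le dn$. Let $s=C'Q\log d$ with $C'$ large. It suffices to show that, on this event, $\sum Z_t^2\le CB^2s$ outside a set of $\mathbb P'$-probability $3e^{-s}$.

Let $z_i^B=z_i\mathbf 1\{|z_i|\le B\}$ and $\bar z_i=\mathbb E[z_i^B\mid y_i,R_i]$. On the event above,
$$Z_t=\langle u_t,z^B-\bar z\rangle+\langle u_t,\bar z-\hat z\rangle+\langle u_t,\hat z-\hat z_{t-1}\rangle.\tag{11}$$

**First term.** Under $\mathbb P'$, the likelihood of the player's view depends on $z$ only through
$$\prod_i\exp\Big(z_i\sum_ta_to_{t,i}-\rho^2z_i^2/2\Big).$$
Given the view, the $z_i$ are therefore independent, with the laws of $z_i$ given $(y_i,R_i)$. Hoeffding's lemma and (F2) bound the sum of squares of the first terms by $CB^2s$, with probability $1-e^{-s}$.

**Second term.** By Mehler's formula, the density of $(y_i,R_i)$ relative to the product of its marginals is
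$$L(y,R)=1+\sum_{l\ge k}\frac{q^l}{l!}\,\mathbb E[\mathrm{He}_l(z)\mid y]\,\mathrm{He}_l(R).$$
Differentiating the Gaussian kernel gives $\mathbb E[z-qR\mid y,R]=(1-q^2)\,\partial_RL/(qL)$. Let $\mathbb E_0$ denote expectation under the product law. Since $q^2\le1/2$,
$$\mathbb E_0(L-1)^2\le2q^{2k},\qquad\mathbb E_0(\partial_RL)^2\le Cq^{2k}.$$
The event $L<1/2$ has probability at most $8q^{2k}$ under the product law, and hence also under the true law. On its complement,
$$\mathbb E\Big[\big(\mathbb E[z-qR\mid y,R]\big)^2\,\mathbf 1\{L\ge1/2\}\Big]\le2q^{-2}\,\mathbb E_0(\partial_RL)^2\le Cq^{2(k-1)}.$$
Truncating $z_i$ at $B$ adds $O(1/n)$ to the second moment.

So the i.i.d. variables $\min\{(\bar z_i-\hat z_i)^2,4B^2\}$ have total mean at most $CB^2(nq^{2(k-1)}+1)\le CB^2Q$. By Bernstein's inequality their sum is at most $CB^2s$ with probability $1-e^{-s}$. On our event this sum equals $\|\bar z-\hat z\|^2$, which dominates the sum of squares of the second terms.

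**Third term.** Let $\mathbb P_0'$ be $\mathbb P'$ with the labels made independent of $z$. Under $\mathbb P'_0$, $\hat z_t$ is the posterior mean of $z$. Its increments are conditionally centered Gaussian, with covariance
$$\big((1+A_{t-1})^{-1}-(1+A_t)^{-1}\big)I_n.$$
These scalar variances sum to at most $1$. For any fixed coefficients $(\alpha_t)$,
$$\sum_t\alpha_t\langle u_t,\hat z-\hat z_{t-1}\rangle=\sum_j\Big\langle\sum_{t\le j}\alpha_tu_t,\;\hat z_j-\hat z_{j-1}\Big\rangle$$
is therefore sub-Gaussian with variance proxy $\|\alpha\|^2$. By (F2), the sum of squares of the third terms exceeds $Cs$ with $\mathbb P_0'$-probability at most $e^{-3s}$.

This event depends only on the view. The view has density $\prod_iL(y_i,R_i)$ under $\mathbb P'$ relative to $\mathbb P_0'$, with second moment at most $\exp(2nq^{2k})\le e^{2Q}$. By Cauchy–Schwarz, the event has $\mathbb P'$-probability at most $e^{-s}$.

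Combining the three bounds in (11) proves the lemma. ∎

## D Gradient Descent and Gradient Flow: Proof of Theorem 4.2

Sections D.1–D.3 assume $d^{1+\varepsilon}\le n\le d^{p-1-\varepsilon}$. All estimates are uniform in $\gamma$.

### D.1 The Field Near the Span

By Stein's lemma, the expectation of $F$ at a unit vector $w$ with $\mu=\langle\theta,w\rangle$ is
$$\bar F(w)=\sum_{l\ge p}\frac{\mathbb E[y\mathrm{He}_l(z)]\,\mathbb E[B(z)\mathrm{He}_{l-1}(z)]}{(l-1)!}\,\mu^{l-1}(\theta-\mu w).\tag{12}$$

**Lemma D.1.** *Let $V$ be the span of a method as in Theorem 3.2. Let $\mathcal S$ be the set of unit vectors within $1/d$ of $V$. With high probability, $F$ and its derivative along the sphere have norm at most $C\delta\sqrt{\log d}$ on $\mathcal S$.*

*Proof.* By (9), $|\mu|^{p-2}\le C\delta$ on $\mathcal S$. So (12) gives the bounds for $\bar F$.

With high probability $\max_i\|x_i\|\le2\sqrt d$. By Lemma B.2, there is then a deterministic $H\prec1$ that bounds all $|y_i|$ and all $|\langle w,x_i\rangle|$ with $w\in\mathcal S$. Let $\chi$ be $\psi$ or $\partial_h\psi$, with both arguments clipped to $[-H,H]$. After enlarging $H$ by a power of $\log d$, clipping changes the expectations below by at most $1/n$.

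Fix unit vectors $w,v,v'$. The variables $\chi(y,\langle w,x\rangle)\langle v,x\rangle$ and $\chi(y,\langle w,x\rangle)\langle v,x\rangle\langle v',x\rangle$ have $q$-th absolute moments at most $Cq!\,(CH^C)^{q-2}$ for $q\ge2$. Apply Bernstein's inequality on a net of inverse polynomial mesh. Uniformly in $w,v,v'$, the empirical means deviate by at most
$$C\delta\sqrt{\log d}+CH^C\delta^2\log d\le C'\delta\sqrt{\log d}.$$
These averages control $F-\bar F$ and its derivative on $\mathcal S$. ∎

### D.2 Simulating a Long Trajectory

**Lemma D.2.** *Let $1\le\tau\le d^c$, with $c$ small, and let $\gamma>0$. There is an affine method with $Q\le C\tau^2(\log d)^2$ queries such that, with high probability, every $w_k$ with $k\le\tau\max\{1,1/(\gamma\delta)\}$ lies within $d^{-2}$ of its span $V$.*

*Proof.* **Extending the update.** Split the polynomial map $F$ into its even and odd parts. Make each part homogeneous by multiplying its monomials by powers of $\sum_jw_j^2$, and call the sum $\hat F$. Then $\hat F=F$ on the sphere. Evaluating $\hat F$ at a real point $w$ needs only $F(\pm w/\|w\|)$, hence $O(1)$ affine queries. Put
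$$G(w)=\frac{w+\gamma\hat F(w)}{\sqrt{1+\gamma^2\sum_j\hat F_j(w)^2}}.$$
On the sphere, $G$ is the update (1). With $C_0$ a large constant, set
$$\omega=C_0\gamma\delta\sqrt{\log d},\quad T=C_0\tau\sqrt{\log d},\quad J=\lceil T+2\log d\rceil,\quad\ell=\lfloor1/(400\omega)\rfloor.$$
If $\ell<J$, there are only $O(TJ)$ steps, and the method runs them directly. So assume $\ell\ge J$. The horizon is then $T/\omega$.

**The method.** The first base point is $w_0$. From a base point $\bar w$, the method computes $G^j(\bar w)$ for $0\le j\le J$. It forms the polynomial $P$ of degree at most $J$ with $P(j)=G^j(\bar w)$, and takes $P(\ell)$ as its next base point. It repeats this $O(T)$ times, which covers the horizon. It makes $O(TJ)$ queries, and each $P$ takes values in $V$.

By Lemma D.1 and polarization of the homogeneous parts, $\|\hat F\|\le C\delta\sqrt{\log d}$ on the ball of radius $4$ in the complexification of $V$. For $C_0$ large, $G$ is holomorphic on that ball and satisfies $\|G(w)-w\|\le\omega$ there. Lemma D.1 also gives $\|DG(w)\|\le1+\omega$ at real points with $\|w\|\in[1/2,2]$ and $w/\|w\|\in\mathcal S$.

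**One window.** Suppose $\|\bar w\|\le2$. For holomorphic $\phi$ on the complexification of $V$, let $\Delta\phi=\phi\circ(\Pi_VG)-\phi$. Write $\|\cdot\|_\varrho$ for the supremum norm on the ball of radius $\varrho\le4$. For $1\le j\le J$ we have $\omega\le1/(2j)$, so Cauchy's estimate gives
$$\|\Delta\phi\|_{\varrho-1/j}\le2j\omega\|\phi\|_\varrho.$$
Applying this $j$ times gives $\|\Delta^j\mathrm{id}\|_3\le4(2j\omega)^j$.

The computed iterates lie in $V$, so they are also the iterates of $\Pi_VG$. Newton's formula therefore reads $P(k)=\sum_{j\le J}\binom kj(\Delta^j\mathrm{id})(\bar w)$. For complex $|k|\le10\ell$ we have $|\binom kj|\le(11\ell)^j/j!$, and thus
$$\|P(k)-\bar w\|\le4\sum_{j\ge1}(22e\,\ell\omega)^j\le1.$$
By Cauchy's estimate, $\|P'\|\le1/\ell$ on $|k|\le9\ell$.

The residual $P(k+1)-G(P(k))$ is therefore holomorphic and bounded by $2/\ell$ on $|k|\le8\ell$. It vanishes at $k=0,\dots,J-1$. Divide it by $\prod_{j<J}(k-j)$ and use the maximum principle. This gives
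$$\|P(k+1)-G(P(k))\|\le2\cdot7^{-J}/\ell\qquad(0\le k\le\ell).$$

**All windows.** Concatenate the windows, and let $D_k$ be the distance from the resulting sequence to $w_k$. While $D_k\le d^{-2}$, the base points have norm at most $2$. The bound on $DG$ also applies on the segment joining the two sequences. Hence $D_{k+1}\le(1+\omega)D_k+2\cdot7^{-J}/\ell$. Since $\ell\omega\ge1/800$, induction gives
$$D_k\le1600\,e^T7^{-J}\le d^{-2}\qquad\text{for all }k\le T/\omega.\qquad∎$$

Part (a) follows from Lemma D.2 and Theorem 3.2, after decreasing $c$.

### D.3 Failure for All Time

In part (b), $F(w)=(I-ww^\top)b+\kappa F_1(w)$, where $b=\hat{\mathbb E}[(y-a)x]$ and $F_1$ is the field of $\psi_1$. Since $\mathbb E[(y-a)x]=0$, we have $\|b\|=\Theta(\delta)$ with high probability. Take $V$ from Lemma D.2 with $\tau=d^c$. By Lemma D.1, $\kappa F_1$ and its derivative are $o(\delta)$ on $\mathcal S$.

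Put $\eta=\gamma\|b\|$, which is at most a small constant, and $\hat b=b/\|b\|$. The numbers $q_k=\langle w_k,\hat b\rangle$ start at $o(1)$. While $w_k\in\mathcal S$, they satisfy
$$q_{k+1}=q_k+\eta(1-q_k^2)+O(\eta^2)+o(\eta).$$
So after $O(1/\eta)$ steps, $q_k\ge0.8$, and this persists while the iterates stay in $\mathcal S$.

At $w\in\mathcal S$, the derivative of the update sends a unit tangent vector $v$ to
$$(1-\eta\langle w,\hat b\rangle)v-\eta\langle v,\hat b\rangle w+O(\eta^2)+o(\eta).$$
If $\langle w,\hat b\rangle\ge0.7$, this vector has norm at most $1-\eta/2$.

If two consecutive iterates are within $2d^{-2}$ of $V$, the arc between them lies in $\mathcal S$. So after the first $O(1/\eta)$ steps, the arc lengths contract by $1-\eta/2$ per step. At step $\lfloor d^c/(\gamma\delta)\rfloor-1$, the arc length is at most $\eta e^{-\Omega(d^c)}$. By induction, all later arcs have total length at most $d^{-2}$, and the iterates stay within $2d^{-2}$ of $V$ forever. Theorem 3.2 now gives (b).

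### D.4 Recovery Above the Threshold

Here $\prec$ hides powers of $\log d$. Put $\eta=\gamma\delta\le1$ and $k_0=\lceil25/\varepsilon+d^{-\varepsilon/5}/\eta\rceil$. By (12), $\bar F(w)=\lambda\mu^{p-1}(\theta-\mu w)$.

**Uniform noise bound.** Truncate $y$ at a power of $\log d$, and apply (F1) with $a=p/2$ and $s=Cd$ on a net of constant mesh. For $j\le p$, the tensor $\hat{\mathbb E}[yx^{\otimes j}]-\mathbb E[yx^{\otimes j}]$ then has operator norm $O_\prec(\delta+d^{p/2}/n)=O_\prec(\delta)$. So for some $M=\mathrm{polylog}\,d$, the field $F-\bar F$ is bounded by $M\delta$ and is $M\delta$-Lipschitz on the sphere.

**A comparison trajectory.** Let $w_k^0$ be the iteration (1) run on the inputs $\Pi_\theta^\perp x_i$, started from the normalization of $\Pi^\perp_\theta w_0$. We claim that
$$\langle\theta,F(w_k^0)\rangle=\hat{\mathbb E}\big[yB(\langle w_k^0,x\rangle)\,z\big]\prec\delta d^{-1/2}\qquad(k\le k_0).\tag{13}$$

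The projected inputs are independent of $(y,z)$. With a dummy uniform direction, they form a single-index model in dimension $d-1$ in which every $p_j=\infty$. Apply Lemma D.2 with $\tau=O(1)$, and Lemma B.2(3), to this model. Replacing $w_k^0$ by the nearby point of the span changes the average in (13) by $O_\prec(\delta d^{-2})$, by the tensor bound above.

The Gaussian vectors $\xi_t$ of the projected model are independent of $(y,z)$. So (5) also holds with $z$ as an extra variable. The terms $\mathbb E[\Psi^{(0)}z]$ and $\mathbb E[\Psi^{(1)}z]$ vanish, because $\mathbb Ez=\mathbb E[yz]=\mathbb E[y^2z]=0$. What remains is $O_\prec(\delta^2+n^{-1/2})$. Since $n\ge d^2$, this proves (13).

**Growth.** Let $\mu_k=\langle\theta,w_k\rangle$, $s_k=\gamma\lambda\mu_k^{p-1}$ and $D_k=\|w_k-w_k^0\|$. With conditional probability $1-o(1)$, we have $\mu_0\ge d^{-1/2}/\log d$. Whenever $\mu_k\ge\mu_0$, the bound $n\ge d^{p-1+\varepsilon}$ gives
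$$s_k\ge\eta\,d^{\varepsilon/3}\mu_k.\tag{14}$$

Let $k<k_0$. Suppose that $\mu_k\le1/4$, and that $\mu_{j+1}-\mu_j\ge s_j/(2M+4)$ for all $j<k$. Normalization is $1$-Lipschitz outside the unit ball, so (13) and (14) give
$$D_{j+1}\le(1+\eta M)D_j+2s_j\qquad(j<k).$$
Since $D_0\le2\mu_0$ and $(1+\eta M)^{k_0}\prec1$, we get $D_k\prec\mu_0+\sum_{j<k}s_j\prec\mu_k$. As $\bar F(w_k^0)=0$, the Lipschitz bound and (13) yield
$$\gamma\langle\theta,(F-\bar F)(w_k)\rangle\prec\eta\mu_k,$$
and this term is $o(s_k)$ by (14).

The normalizing factor in (1) is at most $1+\eta M+s_k$. Therefore
$$\mu_{k+1}-\mu_k\ge\frac{s_k(1-\mu_k^2-\mu_k-o(1))}{1+\eta M+s_k}\ge\frac{s_k}{2(1+M+s_k)}.$$
If $s_k\ge1$, then $\mu_{k+1}\ge1/(2M+4)$, which is weak recovery. Otherwise the induction continues, and $\mu_{k+1}\ge(1+\eta d^{\varepsilon/4})\mu_k$.

Finally, $(1+\eta d^{\varepsilon/4})^{k_0}\ge d$. This follows from the first term of $k_0$ when $\eta\ge d^{-\varepsilon/5}/(\log d)^2$, and from the second term otherwise. So within $k_0$ steps either $s_k\ge1$ or $\mu_k>1/4$. This proves (c).

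### D.5 Passing to the Flow

Take $\gamma=1/j$ with $j\to\infty$. For fixed data, the iterates converge to the flow uniformly on bounded time intervals. Our probability bounds are uniform in $\gamma$. By the reverse Fatou lemma, each conclusion holds for infinitely many $j$ with at least the stated probability. On that event it passes to the limit. ∎

## E The Condition on the Squared Label

### E.1 Proof of Lemma 3.3

Let $q(g)=\mathbb E[g(z)^2\mathrm{He}_2(z)]$. Then $q(\mathrm{He}_p)=2p\cdot p!>0$. Choose a nonzero bounded function supported in $[-1,1]$, with the parity of $p$, that is orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_{p-1}$. It has $q<0$.

Approximate this function in $L^2((1+z^2)e^{-z^2/2}dz)$ by polynomials of the same parity. Delete their Hermite components below degree $p$, which tend to zero. This gives a polynomial $g$ with $q(g)<0$ and no components below degree $p$. Changing its sign if needed, assume its $\mathrm{He}_p$ coefficient is nonnegative.

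By continuity, $q(\mathrm{He}_p+sg)=0$ for some $s>0$. The link $\sigma_*=\mathrm{He}_p+sg$ has information exponent $p$. Its square is even and orthogonal to $\mathrm{He}_2$, so $p_2\ge4$. Independent centered noise only adds a constant to $\mathbb E[y^2\mid z]$. ∎

### E.2 Proof of Proposition 3.4

Center the labels. Since $p\ge4$ and $p_2\le2$, this does not change $p_2$. Let $L$ be a large power of $\log d$. Put $\bar x=(x_{L+1},\dots,x_d,1)$ and $\bar\theta=(\theta_{L+1},\dots,\theta_d)$, so that $\|\bar\theta\|=1-o(1)$ with high probability. Define
$$M_l=\frac1n\sum_iy_i\,x_{i,l}\,\bar x_i\bar x_i^\top,\qquad S=\frac1{L\delta^2}\sum_{l=1}^LM_l^2.$$
After querying the first $L$ columns of $X$, an affine method of degree $2$ can multiply a vector by $S$ with $O(L)$ queries.

Rotating the first $L$ coordinates leaves $S$ unchanged. For the analysis we may thus assume $\theta_2=\dots=\theta_L=0$. Since $p\ge4$, every $M_l$ has mean zero, and (F3) gives $\|M_l\|\le\delta(\log d)^C$.

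Given all $(y_i,\bar x_i)$, the matrices $M_2,\dots,M_L$ are i.i.d. Gaussian series. Their conditional second moment, divided by $\delta^2$, is
$$\hat{\mathbb E}\Big[y^2\,\frac{\|\bar x\|^2}{d}\,\bar x\bar x^\top\Big]=\mathbb E[y^2\bar x\bar x^\top]+o(1)$$
in operator norm, again by (F3). Applying (F3) conditionally to the $M_l^2$ shows that $S$ is within $(\log d)^C/\sqrt L$ of this matrix, with $C$ independent of $L$. For $L$ large enough,
$$S-\mathbb E[y^2]\,I=\begin{pmatrix}\mathbb E[y^2\mathrm{He}_2(z)]\,\bar\theta\bar\theta^\top&\mathbb E[y^2z]\,\bar\theta\\ \mathbb E[y^2z]\,\bar\theta^\top&0\end{pmatrix}+o(1).$$

If $p_2=1$, the last column recovers the direction $\bar\theta$ up to $o(1)$. If $p_2=2$, the displayed matrix has rank one, and $O(\log d)$ power iterations from a random start recover it up to sign and an $o(1)$ error. ∎
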